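# Approximate Thermalization without Exceptional States on Expander Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isolated quantum system with generic local interactions is expected to reach thermal equilibrium from any initial state of well-defined energy density. We prove this, to any prescribed accuracy ε, for a class of time-independent nearest-neighbor Hamiltonians whose local dimension and coupling strength stay fixed in the thermodynamic limit. The system consists of cells of qubits on a bounded-degree expander graph, weakly coupled by random matrices acting on two cells each. The cells are large, depending on ε, but do not grow with the volume. With probability exponentially close to one, *every* state with a sharp energy density away from the spectral edges thermalizes within a time independent of the volume. Here thermalization means agreement with the Gibbs state on few-qubit subsystems to within ε, on average over position and time. In particular, every eigenstate in this energy range is thermal to within ε. Both statements survive arbitrary nearest-neighbor perturbations of small, volume-independent strength. On general bounded-degree graphs, including cubic lattices, we obtain approximate local equilibrium as long as few cells are near their spectral edges. The proof uses a Casati–Girko equation with an operator-valued self-energy, and assumes nothing about the eigenstates of the bath.

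## 1. Introduction

Suppose an adversary prepares a large, isolated quantum system, subject only to a constraint on its energy density, and we then watch a small subsystem S. Statistical mechanics asserts that, whatever the preparation, the state of S approaches

$$\hat\rho^{\rm S}(\beta)=\mathrm{Tr}_{\rm B}\,e^{-\beta H}/Z(\beta), \tag{1}$$

where the bath B is the rest of the system and $\beta$ matches the energy. Eigenstates $H\psi_n=\lambda_n\psi_n$ do not evolve. The assertion therefore contains the eigenstate thermalization hypothesis (ETH) [1,2] in its strong form,

$$\hat\rho^{\rm S}_n\equiv\mathrm{Tr}_{\rm B}|\psi_n\rangle\langle\psi_n|\approx\hat\rho^{\rm S}(\beta_n),\qquad \langle H\rangle_{\beta_n}=\lambda_n, \tag{2}$$

for every $n$ away from the spectral edges.

Numerical work supports (2) for random local Hamiltonians [3], but exceptions exist. Nonthermal eigenstates can be embedded in nonintegrable models [4], and on graphs derived from expander codes, localization of eigenstates can be stable under perturbations [5]. Proofs of (2) are available for random matrices acting on the whole Hilbert space [6]. For local interactions, general results cover most eigenstates rather than all [7]. Relaxation has been proved for typical initial states [8] and for the coarse-grained density of free fermions [9]. Densities of states and correlation functions of local random matrix Hamiltonians have been computed at infinite local dimension [10].

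Our starting point is the theory of Helbig, Hofmann, Thomale, and Greiter [11]. They couple S weakly to a region of the bath, model the coupling as a band matrix with independent entries in the eigenbasis of the entire bath, and obtain (2) from the Casati–Girko equation of random matrix theory (RMT) [12]. A local coupling, however, has only a bounded number of parameters. Independence of its matrix elements is thus an assumption about the eigenstates of the bath, which they support numerically. It also presupposes that the coupled region has the temperature dictated by the total energy.

In this work, we retain the weak coupling and the Casati–Girko equation, and remove the assumption. Each of our random matrices acts on two neighboring cells of fixed size. Given an accuracy ε, we choose the cells and the coupling strength once, and find for arbitrarily large systems:

1. On expander graphs, every initial state with a sharp energy density away from the spectral edges thermalizes to within ε, in a time independent of the volume.
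2. On these graphs, every eigenstate away from the spectral edges obeys (2) to within ε.
3. On any bounded-degree graph, every state evolves so that neighboring cells have nearly equal energy densities. If few cells are near their spectral edges, it is locally close to a mixture of Gibbs states.
4. These statements hold with high probability over the couplings, and then throughout a ball of nearest-neighbor Hamiltonians whose radius does not shrink with the volume.

Errors refer to few-qubit subsystems, and are averaged over position and time. They do not vanish as the volume grows at fixed cell size. To our knowledge, even such approximate statements about all states were not known for interacting bounded-degree Hamiltonians in the thermodynamic limit.

The key step is an operator norm estimate near one cell which is uniform in the size of the bath. We obtain it by splitting an approximate eigenvector into an outgoing and an incoming wave. The underlying factorization on Fock space goes back to Haagerup and Lehner [13], and the splitting resembles the forward–backward decomposition of Lyons and Zheng [14]. The outcome is a balance equation for an energy exchange process of the Kipnis–Marchioro–Presutti type [15]. Similar processes have been derived heuristically for coupled quantum cells [16]. We then use the strong convergence theorem of Chen, Garza-Vargas, and van Handel [17] on neighborhoods of bounded size. This is why the local dimension need not depend on the volume.

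## 2. Model and statement of the results

We fix integers $k,\Delta\ge1$, numbers $0<x_0<x_1<x_2<1$, and an arbitrary traceless Hamiltonian $H_{\rm C}$ on $k$ qubits. Graphs are finite and simple, with degrees between $1$ and $\Delta$. We call their $V$ vertices *cells*. A graph has gap at least $\kappa$ if

$$\sum_{e=\{u,v\}}(y_u-y_v)^2\ \ge\ \kappa\sum_v(y_v-\bar y)^2 \tag{3}$$

for all real $y_v$ with mean $\bar y$. Expanders, such as random regular graphs of degree at least three, have a gap independent of $V$.

A cell consists of a core of $k$ qubits and $m$ registers of $p$ qubits, with Hamiltonian

$$h=H_{\rm C}+\sum_{a=1}^m\sum_{i=1}^p2^{-i}\sigma^z_{a,i}. \tag{4}$$

Each register is a large spin in a field, with equally spaced levels in $[-1,1]$. As $p\to\infty$, the eigenvalue density of $h$ tends to the density $\rho_1$ of $E_\mu+\xi_1+\dots+\xi_m$. Here $E_\mu$ is a uniformly chosen eigenvalue of $H_{\rm C}$, and the $\xi_a$ are independent and uniform on $[-1,1]$. Two cells have the density $\rho_2=\rho_1*\rho_1$. For large $m$, its support is an interval $[s_-,s_+]$, and it is positive in the interior.

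By the Weierstrass theorem, there is a real polynomial $w$ for which the golden rule rate $r(s)\equiv\pi w(s)^4\rho_2(s)$ obeys

$$r\le1\ \text{ on }[s_-,s_+],\qquad r\ge1-\tfrac1m\ \text{ on }[s_-+1,s_+-1]. \tag{5}$$

For an edge $e=\{u,v\}$, let $h_e=h_u+h_v$ and $w_e=w(h_e)$. The Hamiltonian is

$$H=H_0+g\sum_e w_eG_ew_e+\sum_eW_e,\qquad H_0=\sum_vh_v. \tag{6}$$

The $G_e$ are independent GUE matrices on the two cells of $e$, normalized by $\mathbb E\,G_e^2=1$. The variances of the coupling are thus roughly proportional to $1/\sqrt{\rho_2(E)\rho_2(E')}$, which is the normalization of [11] applied to two cells. The $W_e$ are arbitrary Hermitian operators on the two cells of $e$, and may depend on all the random matrices.

Before the couplings are drawn, we choose for each cell $v$ a subsystem ${\rm S}_v$ of at most $k$ qubits within distance $k$ of $v$. We write $\hat\rho_t$ for the state at time $t$, $\langle\cdot\rangle_t$ for its expectation values, and a bar for the average over $0\le t\le T$.

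**Theorem 1.** *Let $\varepsilon,\kappa>0$. There are $m,p,w$ and $g,\delta,T,c,V_0>0$ such that, for every graph with $V\ge V_0$ and gap at least $\kappa$, and every choice of subsystems, the following holds with probability at least $1-e^{-cV}$.*

*For all perturbations with $\|W_e\|\le\delta$, all $|x|\le x_0$, and all pure or mixed initial states with*

$$\big\langle (H/mV-x)^2\big\rangle_0\le 1/m, \tag{7}$$

*we have*

$$\frac1V\sum_v\overline{\big\|\hat\rho_t^{{\rm S}_v}-\hat\rho^{{\rm S}_v}(\beta)\big\|_1}\le\varepsilon,\qquad\text{where }\langle H\rangle_\beta=mVx. \tag{8}$$

*In particular, every eigenstate with $|\lambda_n|\le x_0mV$ satisfies*

$$\frac1V\sum_v\big\|\hat\rho_n^{{\rm S}_v}-\hat\rho^{{\rm S}_v}(\beta_n)\big\|_1\le\varepsilon. \tag{9}$$

The time average in (8) stands outside the norm, so the instantaneous state is nearly thermal at most times. Since (7) is conserved, (8) also holds on every later interval of length $T$.

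For general graphs we need a local temperature. Define $\beta(x)$ by $x=1/\beta-\coth\beta$ for $|x|\le x_2$, and continue it as a constant on either side. Let $\hat\sigma(x)$ be the Gibbs state of $H_0$ at $\beta(x)$. Let $\mu_{v,t}$ be the distribution of $h_v/m$ in $\hat\rho_t$, and put $q=V^{-1}\sum_v\overline{\mu_{v,t}(|x|>x_1)}$.

**Theorem 2.** *There are a constant $C$ and a sequence $\varepsilon_m\to0$ with the following property. For large $m$, any $w$ obeying (5), and any sufficiently small $g>0$, there are $T,\delta,p,c,V_0$ such that, for every graph with $V\ge V_0$ and every choice of subsystems, with probability at least $1-e^{-cV}$,*

$$\frac1V\sum_{e=\{u,v\}}\overline{\langle(h_u-h_v)^2\rangle_t}\le Cm, \tag{10}$$

$$\frac1V\sum_v\overline{\Big\|\hat\rho_t^{{\rm S}_v}-\int\hat\sigma^{{\rm S}_v}(x)\,\mu_{v,t}(dx)\Big\|_1}\le\varepsilon_m+C\sqrt q, \tag{11}$$

*for all perturbations with $\|W_e\|\le\delta$ and all initial states.*

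Constants $C$ and positive null sequences $\varepsilon_m$ may change from line to line. They depend only on the fixed data, and on $\kappa$ in the proof of Theorem 1. Constants in $O(\cdot)$ may also depend on $m$ and $w$, but on nothing else.

## 3. Local couplings in RMT

We first describe the limit $p\to\infty$ on a fixed graph, with $W_e=0$.

Consider finitely many letters $a$, each with a nonempty set of cells as its support. Identify words that differ by exchanging adjacent letters with disjoint supports. On the Hilbert space with these words as an orthonormal basis, let $\ell_a$ prepend the letter $a$. Then

$$\ell_a^\dagger\ell_b=\delta_{ab}\ \text{ if the supports intersect},\qquad [\ell_a,\ell_b]=[\ell_a^\dagger,\ell_b]=0\ \text{ otherwise}. \tag{12}$$

The operators $s_a=\ell_a+\ell_a^\dagger$ are semicircular in the state given by the empty word. We use the following result.

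**Strong convergence** ([17], Sec. 9.4). *Give each cell a factor $\mathbb C^N$. For each letter $a$, let $G_a$ be an independent normalized GUE matrix acting on the support of $a$. Then $\|F(G)\|\to\|F(s)\|$ in probability as $N\to\infty$, for every fixed noncommutative polynomial $F$.*

As usual, the statement extends to polynomials with fixed matrix coefficients.

Fix an integer $j$, and split each cell as $\mathbb C^d\otimes\mathbb C^N$. The first factor contains the core, the first $j$ qubits of each register, and $k$ further qubits, chosen to include any remaining qubits of the subsystem under study. Thus $d=2^{2k+mj}$. Let $h^{(j)}$ be (4) with the sum restricted to $i\le j$. Let $Q$ be a continuous function, with $|Q|\le m2^{-j}$, that maps the semicircle law to the law of $2^{-j}(\xi_1+\dots+\xi_m)$.

In terms of the $d^4$ Pauli strings $P_\alpha$ on $\mathbb C^d\otimes\mathbb C^d$, we have $G_e=d^{-2}\sum_\alpha P_\alpha\otimes G_{e,\alpha}$ with independent GUE matrices $G_{e,\alpha}$. We introduce a letter $(e,\alpha)$ with support $e$ for each of them, and a letter $v$ with support $\{v\}$ for each cell. The *limit model* is (6) with $W_e=0$ and

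$$h_v=h_v^{(j)}+Q(s_v),\qquad G_e=\ell_e+\ell_e^\dagger,\qquad \ell_e=d^{-2}\sum_\alpha P_\alpha\otimes\ell_{e,\alpha}. \tag{13}$$

Let $\mathcal C_v$ be the C\*-algebra generated by $s_v$ and the $d\times d$ matrices of cell $v$. Let $\tau$ be its trace, the product of the semicircle law and the normalized matrix trace. By binary expansion, $h_v$ has exactly the density $\rho_1$ under $\tau$, for every $j$.

Let $\mathcal B_v$ be generated by the matrices of the other cells and by all $\ell_a$ whose support avoids $v$. Define $\mathcal B_e$ likewise, avoiding both ends of $e$. The algebras $\mathcal C_v$ and $\mathcal B_v$ commute.

**Lemma 1.** *Let $e=\{u,v\}$ and $e'$ be edges at $v$. For $O\in\mathcal C_v$ and $b\in\mathcal B_v$,*

$$\ell_e^\dagger\,Ob\,\ell_{e'}=\delta_{ee'}\,\tau(O)\,\mathcal E_e(b),\qquad \mathcal E_e(b)\equiv\ell_e^\dagger b\,\ell_e\in\mathcal B_e. \tag{14}$$

*Moreover, $\mathcal E_e(O'b')=\tau(O')b'$ for $O'\in\mathcal C_u$ and $b'\in\mathcal B_e$.*

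*Proof.* By (12), it suffices to consider a matrix $Y$ times a normal-ordered monomial that contains no letter of an edge at $v$. Placed between $\ell_{e,\alpha}^\dagger$ and $\ell_{e',\alpha'}$, the monomial gives zero unless all its creation operators avoid $e$ and all its annihilation operators avoid $e'$. In that case the two outer operators can be moved next to each other, and give $\delta_{ee'}\delta_{\alpha\alpha'}$. Finally, $d^{-4}\sum_\alpha P_\alpha YP_\alpha$ is the normalized partial trace of $Y$ over $e$. ∎

We now single out a cell $v$ and write

$$H=h_v+H_{\rm B}+L+L^\dagger,\qquad L=g\sum_{e\ni v}w_e\ell_ew_e,\qquad H_{\rm B}\in\mathcal B_v. \tag{15}$$

Let $\mathcal A_v$ be the C\*-algebra generated by $h_v$ and $\mathcal B_v$. Its elements commute with $h_v$. For real $\lambda$, set $z=\lambda+i\eta$ with $\eta=g^4$. The Casati–Girko equation takes the form

$$M^{-1}=z-h_v-H_{\rm B}-L^\dagger ML. \tag{16}$$

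Its self-energy is an operator on the bath, over which we do not average. Define $\Gamma=\mathrm{Im}\,M^{-1}$ and, for $\nu=0,2$,

$$\Gamma_\nu=-L^\dagger h_v^\nu\,(\mathrm{Im}\,M)\,L,\qquad D=\Gamma_2-h_v^2\Gamma_0,$$

$$r_\nu(s)=\pi w(s)^4\int y^\nu\rho_1(y)\rho_1(s-y)\,dy .$$

Then $r_0=r$. Since $-\mathrm{Im}\,M=M\Gamma M^\dagger=M^\dagger\Gamma M$, the imaginary part of (16) reads

$$\Gamma-\eta=\Gamma_0=L^\dagger M\Gamma M^\dagger L=L^\dagger M^\dagger\Gamma ML. \tag{17}$$

We call a unit vector $\psi$ with $\|(H-\lambda)\psi\|\le\eta$ an *approximate eigenvector*.

**Lemma 2.** *For small $g$, uniformly in $\lambda$, $j$ and the graph, (16) has a solution $M\in\mathcal A_v$ with $\eta\le\Gamma\le O(g^2)$ and*

$$\|L^\dagger MDML\|=O(g^4). \tag{18}$$

*For every approximate eigenvector,*

$$\Big\|\Gamma_\nu\psi-g^2\sum_{e\ni v}r_\nu(h_e)\psi\Big\|=O(g^3). \tag{19}$$

The proof is in Appendix A. The next lemma converts this one-resolvent information into information on individual vectors. Write $M_+=M$, $M_-=M^\dagger$, and $\|\phi\|_\Gamma^2=\langle\phi,\Gamma\phi\rangle$.

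**Lemma 3.** *Every approximate eigenvector can be written as $\psi=(\phi_+-\phi_-)/2i$ with $\|\phi_\pm\|\le4$, such that for all operators $B$ and all signs $\sigma,\sigma'$,*

$$\big|\langle\phi_\sigma,(B-L^\dagger M_\sigma BM_{\sigma'}^\dagger L)\phi_{\sigma'}\rangle\big|=O(g^3)\,\|\Gamma^{-1/2}B\Gamma^{-1/2}\|. \tag{20}$$

*Proof.* Equation (16) and its adjoint are equivalent to the factorizations

$$\lambda\pm i\eta-H=(1-L^\dagger M_\pm)(M_\pm^{-1}-L).$$

Set $\phi_\pm=\Gamma^{-1}(M_\pm^{-1}-L)\psi$ and $\Theta_\pm=M_\pm^\dagger L$. Then $\phi_+-\phi_-=2i\psi$, and

$$(1-\Theta_\pm^\dagger)\Gamma\phi_\pm=(\lambda\pm i\eta-H)\psi .$$

By (17), $\|\Theta_\pm\phi\|_\Gamma^2=\|\phi\|_\Gamma^2-\eta\|\phi\|^2$ for every $\phi$. Expanding the square therefore gives

$$\|\phi_\pm-\Theta_\pm\phi_\pm\|_\Gamma^2+\eta\|\phi_\pm\|^2=2\,\mathrm{Re}\langle\phi_\pm,(\lambda\pm i\eta-H)\psi\rangle\le4\eta\|\phi_\pm\|.$$

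Hence $\|\phi_\pm\|\le4$ and $\|\phi_\pm-\Theta_\pm\phi_\pm\|_\Gamma\le2\sqrt\eta=2g^2$. Also, $\|\Theta_\pm\phi_\pm\|_\Gamma\le\|\phi_\pm\|_\Gamma=O(g)$. In $\langle\phi_\sigma,B\phi_{\sigma'}\rangle$, we replace each vector in turn by its image under $\Theta$. The Cauchy–Schwarz inequality then gives (20). ∎

## 4. Analytical results

We remain in the limit model for the first two propositions. Let

$$J_v=\sum_{e\ni v}\big[r_2(h_e)-h_v^2\,r(h_e)\big],\qquad R_v=\frac1{\deg v}\sum_{e\ni v}r(h_e).$$

Up to a factor $2g^2$, $J_v$ is the golden rule prediction for the rate of change of $h_v^2$. We call $O\in\mathcal C_v$ *centered* if $\tau(Of(h_v))=0$ for all continuous $f$.

**Proposition 4.** *For every approximate eigenvector $\psi$, every centered $O\in\mathcal C_v$, and every $b\in\mathcal B_v$,*

$$|\langle\psi,J_v\psi\rangle|=O(g),\qquad|\langle R_v\psi,Ob\,R_v\psi\rangle|=O(g)\,\|O\|\,\|b\|. \tag{21}$$

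*Proof.* We first take $B=h_v^2\Gamma$ and $\sigma=\sigma'$ in (20). Since $h_v$ commutes with $\Gamma$ and $M$,

$$L^\dagger M_\sigma BM_\sigma^\dagger L-B=D-\eta h_v^2 .$$

Thus $\langle\phi_\sigma,D\phi_\sigma\rangle=O(g^3)$.

Next we take $B=D$. Both $\Gamma_2$ and $h_v^2\Gamma_0$ lie between $0$ and $\|h_v\|^2\Gamma$, so $\|\Gamma^{-1/2}D\Gamma^{-1/2}\|=O(1)$. Equations (20) and (18) then give $\langle\phi_+,D\phi_-\rangle=O(g^3)$. As $D$ is Hermitian, $\langle\psi,D\psi\rangle=O(g^3)$. By (19), $D\psi=g^2J_v\psi+O(g^3)$, which proves the first estimate.

For the second, we take $B=\Gamma Ob\,\Gamma$. The operator $w_eM_\sigma BM_{\sigma'}^\dagger w_{e'}$ is a norm limit of sums of terms $f(h_v)Of'(h_v)\,b'$ with $b'\in\mathcal B_v$. Since $\tau$ is a trace and $O$ is centered, (14) gives $L^\dagger M_\sigma BM_{\sigma'}^\dagger L=0$ for all signs. Hence (20) yields

$$|\langle\Gamma\psi,Ob\,\Gamma\psi\rangle|=O(g^5)\|O\|\|b\|.$$

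It remains to insert $\Gamma\psi=g^2(\deg v)R_v\psi+O(g^3)$, which follows from (17) and (19). ∎

We now introduce observables that measure the distance from local equilibrium. Let $\chi(y)$ be $1$ for $|y|\le x_1m$, $0$ for $|y|\ge x_2m$, and linear in between. For a Pauli string $P$ on at most $k$ qubits of one cell, let $a_P(y)$ be its expectation value in the Gibbs state of that cell at $\beta(y/m)$. Both $\chi$ and $a_P$ have Lipschitz constants at most $C/m$.

A Pauli string on ${\rm S}_v$ is a product $P_1\cdots P_l$ of strings in distinct cells $u_1,\dots,u_l$, with $l\le k$. With $A_i=a_{P_i}(h_{u_i})$, we write

$$P_1\cdots P_l-A_1\cdots A_l=\sum_i(P_i-A_i)\,b_i,\qquad b_i=A_1\cdots A_{i-1}P_{i+1}\cdots P_l, \tag{22}$$

and define

$$Z_i=\chi(h_{u_i})(P_i-A_i)\chi(h_{u_i})\,b_i. \tag{23}$$

The definitions of $J_v$ and $Z_i$ make sense both in the limit model and at finite $p$.

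**Proposition 5.** *For large $m$ and small $g$, there is a time $T$, independent of $j$ and of the graph, such that every state of the limit model obeys*

$$\big|\overline{\langle J_v\rangle_t}\big|\le1,\qquad\overline{|\langle Z_i\rangle_t|}\le\varepsilon_m. \tag{24}$$

*Proof.* Let $Y$ be Hermitian, with $|\langle\psi,Y\psi\rangle|\le a$ for all approximate eigenvectors at all energies. Let $\Pi_\lambda$ be the spectral projection of $H$ on $[\lambda,\lambda+\eta]$, and let $Y(s)=e^{iHs}Ye^{-iHs}$. By Fourier transformation,

$$Y'\equiv\frac1\eta\int\Pi_\lambda Y\Pi_\lambda\,d\lambda=\int\frac{1-\cos\eta s}{\pi\eta s^2}\,Y(s)\,ds .$$

The first expression gives $\|Y'\|\le a$. The kernel in the second is a probability density, and a time shift by $s$ changes $\overline{Y(t)}$ by at most $2\|Y\|\min(1,|s|/T)$. Therefore

$$\big\|\overline{Y(t)}\big\|\le a+o(1)\|Y\|, \tag{25}$$

where $o(1)$ depends only on $\eta T$ and vanishes as $\eta T\to\infty$. With (21), this proves the bound on $J_v$.

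For $Z_i$, write $u=u_i$. Appendix B shows that $Z_i$ is within $\varepsilon_m$ in norm of $Z=Ob_i$, where

$$O=\chi(h_u)\big(P_i-\pi_{P_i}(h_u)\big)\chi(h_u)$$

is centered and $|\pi_{P_i}|\le1$. For large $m$, the condition $\chi(h_u)\neq0$ keeps every $h_e$ with $e\ni u$ at distance at least $1$ from $s_\pm$. By (5), $\|(1-R_u)\chi(h_u)\|\le1/m$.

To bring the absolute value inside the time average, we double the system, as in the classical criterion for weak mixing (see also [18]). Two uncoupled copies form the limit model on the disjoint union of two graphs. There $Z\otimes Z=Ob'$ with $b'=b_i\otimes Z\in\mathcal B_u$ and $\|b'\|\le2$. By (21), the hypothesis of (25) holds for $Z\otimes Z$ with $a=8/m+O(g)$. For small $g$ and large $T$,

$$\overline{\langle Z\rangle_t^2}\le\big\|\overline{Z(t)\otimes Z(t)}\big\|\le9/m .$$

Thus $\overline{|\langle Z\rangle_t|}\le3/\sqrt m$. ∎

The bounds (24) concern local operators over a fixed time, and hence involve only a bounded neighborhood of $v$. In Appendix C, we use this to return to the Hamiltonian (6).

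**Proposition 6.** *With $m,w,g,T$ as above, there are $\delta,p,c,V_0$ such that the following holds for $V\ge V_0$ with probability at least $1-e^{-cV}$. For all perturbations with $\|W_e\|\le\delta$,*

$$\|H-H_0\|\le\gamma V,\qquad\gamma=O(g+\delta). \tag{26}$$

*Moreover, all but at most $2V/m^2$ cells $v$ are good. This means that (24) holds with doubled right-hand sides, for all such perturbations, all states, and all Pauli strings on ${\rm S}_v$.*

*Proof of Theorem 2.* The operators $h_v$ commute, so identities between them can be checked on their eigenvalues. Let $y,y'$ be independent with density $\rho_1$, and put $\varsigma(s)=\mathbb E[(y-y')^2\,|\,y+y'=s]$. From $2(y^2+y'^2)=(y+y')^2+(y-y')^2$, we obtain

$$\sum_vJ_v=\frac12\sum_{e=\{u,v\}}r(h_e)\big[\varsigma(h_e)-(h_u-h_v)^2\big]. \tag{27}$$

Given $s$ and the two core levels, the $2m$ variables $\xi_a$ are exchangeable. Their contribution to $y-y'$ is therefore distributed as $\sum_a\pm\xi_a$, with a uniformly random choice of $m$ plus signs. Two such signs have correlation $-1/(2m-1)$. The second moment is hence at most $\frac{2m}{2m-1}\sum_a\xi_a^2\le4m$, and $\varsigma\le8m+8\|H_{\rm C}\|^2$.

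Where $r(h_e)<1/2$, both cell energies lie within $1$ of the same spectral edge. Thus

$$(h_u-h_v)^2\le2r(h_e)(h_u-h_v)^2+1,$$

and (27) gives the operator inequality

$$\sum_e(h_u-h_v)^2\le CmV-4\sum_vJ_v. \tag{28}$$

Each good cell has $|\overline{\langle J_v\rangle_t}|\le2$. The others contribute at most $CV$ in total, because $\|J_v\|\le Cm^2$. This proves (10).

For (11), we use that $Y-\chi Y\chi=(1-\chi)Y+\chi Y(1-\chi)$ for any operator $Y$. With (22), (23), and the Cauchy–Schwarz inequality,

$$\Big|\langle P_1\cdots P_l\rangle_t-\Big\langle\prod_ia_{P_i}(h_v)\Big\rangle_t\Big|\le\sum_i\Big(|\langle Z_i\rangle_t|+4\langle(1-\chi(h_{u_i}))^2\rangle_t^{1/2}+\frac Cm\langle(h_{u_i}-h_v)^2\rangle_t^{1/2}\Big).$$

The second term on the left is the expectation value of the string in $\int\hat\sigma(x)\mu_{v,t}(dx)$. On the right, we use

$$1-\chi(h_{u_i})\le\mathbf 1(|h_v|>x_1m)+C|h_{u_i}-h_v|/m .$$

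We join $u_i$ to $v$ by a path of length at most $k$. Each edge lies on at most $C$ of these paths. By (10) and (24), the right-hand side, summed over good cells, divided by $V$, and averaged over time, is at most $\varepsilon_m+C/\sqrt m+C\sqrt q$.

The trace norm on ${\rm S}_v$ is bounded by the sum of these differences over at most $4^k$ Pauli strings. The cells that are not good add at most $4/m^2$. This proves (11). ∎

*Proof of Theorem 1.* We work on the event of Proposition 6, with $g$ and $\delta$ so small that $\gamma\le1$. By (3),

$$\frac1V\sum_v\Big(\frac{h_v}m-x\Big)^2\le\frac1{\kappa m^2V}\sum_e(h_u-h_v)^2+\Big(\frac{H_0}{mV}-x\Big)^2 .$$

By (10), (26), and the conservation of (7), the time-averaged expectation value of the right-hand side is at most $C/m$. Chebyshev's inequality gives $q\le C/m$. Since $\hat\sigma^{{\rm S}_v}(x)$ is Lipschitz in $x$, (11) yields

$$\frac1V\sum_v\overline{\big\|\hat\rho_t^{{\rm S}_v}-\hat\sigma^{{\rm S}_v}(x)\big\|_1}\le\varepsilon_m+\frac C{\sqrt m}\le\frac\varepsilon2, \tag{29}$$

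once $m$ is large enough.

Appendix D shows that, for small $\gamma$ and large $V$, the Gibbs state of $H$ with $\langle H\rangle_\beta=mVx$ itself satisfies (7). It is stationary, so (29) applies to it without the time average. The triangle inequality gives (8). An eigenstate is stationary and satisfies (7) with $x=\lambda_n/mV$, which gives (9). ∎

## 5. General applicability of the theory

No thermal property has been assumed of any part of the system. The registers are free spins, and the core Hamiltonian is arbitrary. The coupling may be as weak as we like, at the price of a longer time and larger cells. Because the perturbations $W_e$ may be chosen with knowledge of the couplings, no fine-tuning of strength $\delta$ can produce a scar or a persistent oscillation that violates (8) or (9).

Some geometric condition is necessary for a volume-independent time. On a periodic cubic lattice, the energy of one half changes at a rate bounded by the total coupling across its boundary. Two halves prepared at different energy densities therefore keep them for a time that diverges with the size. Theorem 2 allows such a slowly varying temperature profile. Whether it can persist in an exact eigenstate of a cubic lattice is not decided here.

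On expanders, we may apply Theorem 1 with accuracies $\varepsilon_V$ that decrease slowly enough. The errors in (8) and (9) then vanish as $V\to\infty$, with a local dimension that diverges as slowly as we please. At strictly fixed local dimension, we obtain a small error but not a vanishing one. We also give no explicit bound on the cell size, and do not derive the exponentially small fluctuations or the Lorentzian overlaps predicted in [11].

## Appendix A: Solution of the Casati–Girko equation

We prove Lemma 2. Let $\Omega=\{y:\mathrm{Im}\,y\le0,\ |y|\le m+\|H_{\rm C}\|\}$, and let $F$ be an operator-valued function analytic near $\Omega$. In

$$\int F(y)\rho_1(y)\,dy=\mathbb E\,F(E_\mu+\xi_1+\dots+\xi_m),$$

we deform each $\xi_a$ integral to the semicircle $e^{-i\theta_a}$, $0\le\theta_a\le\pi$. There $|\mathrm{Im}\,y|=\sum_a\sin\theta_a$. For $m\ge3$, the inequality of arithmetic and geometric means gives $|\mathrm{Im}\,y|^{-2}\le\prod_{a\le3}(\sin\theta_a)^{-2/3}$, which is integrable. Hence

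$$\Big\|\int F\rho_1\,dy\Big\|\le O(1)\,\sup_\Omega|\mathrm{Im}\,y|^2\,\|F(y)\|. \tag{A1}$$

Consider tuples $K_e\in\mathcal B_e$, indexed by the edges $e=\{u,v\}$ at $v$, with $\mathrm{Im}\,K_e\le0$ and $\|K_e\|\le K_0$. Define

$$M(y)=\Big(z-y-H_{\rm B}-g^2\sum_{e\ni v}w(y+h_u)^2K_e\Big)^{-1}.$$

The operator $K_e$ commutes with $h_u$, and $w(y+h_u)^2$ differs from $w(\mathrm{Re}\,y+h_u)^2$ by $O(|\mathrm{Im}\,y|)$ on $\Omega$. If $g^2K_0$ is small, the operator in parentheses therefore has imaginary part at least $\eta+|\mathrm{Im}\,y|/2$. So $M(y)$ is analytic near $\Omega$, and $\|M(y)\|\le2/|\mathrm{Im}\,y|$. The norm of $H_{\rm B}$ does not enter.

Set

$$K_e^{(\nu)}=\mathcal E_e\int y^\nu\,w(y+h_u)M(y)w(y+h_u)\,\rho_1(y)\,dy .$$

By (A1), these operators are bounded by a constant independent of $K_0$, and we take $K_0$ to be that constant. The map $\mathcal E_e$ is positive, so integration along the real axis gives $\mathrm{Im}\,K_e^{(0)}\le0$. By the resolvent identity and (A1), the map $K\mapsto K^{(0)}$ has Lipschitz constant $O(g^2)$. For small $g$, it has a fixed point.

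At this fixed point, let $M=M(h_v)\in\mathcal A_v$. Lemma 1 gives

$$L^\dagger h_v^\nu ML=g^2\sum_{e\ni v}w_e^2K_e^{(\nu)},\qquad\Gamma_\nu=-g^2\sum_{e\ni v}w_e^2\,\mathrm{Im}\,K_e^{(\nu)}. \tag{A2}$$

This proves (16) and the bounds on $\Gamma$. It also shows that $D=D(h_v)$ is a polynomial in $h_v$ whose coefficients lie in $\mathcal B_v$ and have norm $O(g^2)$. Consequently,

$$L^\dagger MDML=g^2\sum_{e\ni v}w_e^2\,\mathcal E_e\int w(y+h_u)M(y)D(y)M(y)w(y+h_u)\,\rho_1(y)\,dy$$

is $O(g^4)$ by (A1). This is (18).

For (19), let $H_e'\in\mathcal B_e$ be the sum of all terms of $H$ that avoid both ends of $e$. Then $H_{\rm B}=h_u+H_e'+O(g)$, and

$$M(y)=(z-y-h_u-H_e')^{-1}+O(g)\,|\mathrm{Im}\,y|^{-2}.$$

By (A1) and Lemma 1, $K_e^{(\nu)}=F_\nu(z-H_e')+O(g)$, where

$$F_\nu(\zeta)=\iint\frac{y^\nu w(y+y')^2}{\zeta-y-y'}\,\rho_1(y)\rho_1(y')\,dy\,dy' .$$

Again by (A1), $F_\nu'$ is bounded in the upper half plane. Thus $F_\nu$ is Lipschitz up to the real axis, where $-w(s)^2\,\mathrm{Im}\,F_\nu(s+i0)=r_\nu(s)$.

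The operators $H_e'$ and $h_e$ commute, and an approximate eigenvector obeys $\|(z-H_e'-h_e)\psi\|=O(g)$. By the joint spectral theorem, we may replace $\mathrm{Im}\,F_\nu(z-H_e')\psi$ by $\mathrm{Im}\,F_\nu(h_e+i0)\psi$ with error $O(g)$. With (A2), this gives (19). ∎

## Appendix B: The canonical distribution within a cell

This is the classical conditional limit argument [19]. In the limit model, let $P$ be a Pauli string on at most $k$ qubits of the factor $\mathbb C^d$. We may assume that it involves only the core and the first $k$ registers. Put $Y=E_\mu+\xi_1+\dots+\xi_k$.

Let $\bar P$ be the diagonal element of $P$ in a joint eigenbasis of $H_{\rm C}$ and the register operators $\sigma^z_{a,i}$, averaged over the qubits with $i>j$. It is a function of $\mu$ and the binary digits of $\xi_1,\dots,\xi_k$. If $f$ is the density of the sum of the other $m-k$ variables, the conditional expectation of $P$ given $h=y$ is

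$$\pi_P(y)=\frac{\mathbb E[\bar P\,f(y-Y)]}{\mathbb E[f(y-Y)]} .$$

For large $m$, this function is continuous on $|y|\le x_2m$, and it is bounded by $1$. By construction, $\chi(h)(P-\pi_P(h))\chi(h)$ is centered.

Take $\beta=\beta(y/m)$. The normalized density proportional to $e^{-\beta s}f(s)$ belongs to a sum of $m-k$ independent tilted uniform variables. Its mean is within $C$ of $y-Y$. The local central limit theorem for densities holds uniformly for bounded $\beta$, and gives

$$f(y-Y)/f(y)=e^{-\beta Y}\,(1+o(1))\qquad(m\to\infty),$$

uniformly in $Y$ and in $|y|\le x_2m$. Since $a_P(y)=\mathbb E[\bar Pe^{-\beta Y}]/\mathbb E[e^{-\beta Y}]$, we obtain $|\pi_P-a_P|\le\varepsilon_m$ on the support of $\chi$, uniformly in $P$ and $j$.

## Appendix C: Passage to finite local dimension

We prove Proposition 6. The parameters $m,w,g,T$ are fixed. Let $Y$ stand for $J_v$ or one of the $Z_i$. The suprema over states of the two left-hand sides of (24) are

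$$\big\|\overline{J_v(t)}\big\|\qquad\text{and}\qquad\sup_{|\theta|\le1}\big\|\overline{\theta(t)Z_i(t)}\big\|, \tag{C1}$$

where $\theta$ runs over real functions. We make four approximations, each with an arbitrarily small error in (C1).

First, we restrict the dynamics to the ball $\Lambda$ of radius $n_0$ around $v$. Suppose $\|G_e\|\le3$ for all edges meeting $\Lambda$, and $\delta\le1$. Duhamel's formula bounds $\|Y(t)-Y_\Lambda(t)\|$ by the time integral of the commutators of $Y_\Lambda(s)$ with the terms crossing the boundary of $\Lambda$. By the Lieb–Robinson bound [20], these commutators decay faster than exponentially in $n_0$, uniformly in $s\le T$ and in the local dimension. There are at most exponentially many of them, and no coupling farther out enters. We fix $n_0$.

Second, we drop the $W_e$ in $\Lambda$. This costs at most $2T\delta\|Y\|$ times the number of edges in $\Lambda$. We fix $\delta$.

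Third, we replace each $h_u$ by $h_u^{(j)}+Q(G_u)$, where $G_u$ is an auxiliary GUE matrix on $\mathbb C^N$. This changes $h_u$ by at most $2m2^{-j}$. The Hamiltonian of $\Lambda$, the functions $a_P$, and the observables $Y$ then change by amounts that vanish as $j\to\infty$, uniformly in $p$. The bounds (24) do not depend on $j$, so we can fix $j$.

Fourth, we let $p$, and hence $N$, grow. The map $t\mapsto Y_\Lambda(t)$ is Lipschitz uniformly in $N$, so finitely many step functions $\theta$ suffice in (C1). When all $G_u$ and $G_{e,\alpha}$ have norm at most $3$, each resulting operator is uniformly approximated by a polynomial in these matrices with fixed matrix coefficients. Strong convergence applies to these polynomials. Up to relabeling of cells and qubits, there are finitely many possibilities for $\Lambda$, ${\rm S}_v$ and $Y$. A single $p$ therefore works for all graphs and all cells.

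By Proposition 5, we obtain for each $v$ an event of probability at least $1-m^{-2}$ on which $v$ is good. We can take it to be the event that the norms $\|G_e\|$ are at most $3$ and that the quantities (C1), evaluated after the second step, are at most $3/2$ times the bounds in (24). This event depends only on the $G_e$ meeting $\Lambda$.

Each $G_e$ influences a bounded number of these events. McDiarmid's inequality shows that more than $2V/m^2$ of them fail with probability exponentially small in $V$. Finally, by Gaussian concentration, $\sum_e\|G_e\|\le3\Delta V$ except with exponentially small probability. This gives (26). ∎

## Appendix D: Nesting and the thermal state of the coupled system

In the spirit of the nesting condition of [11], the proof of Theorem 1 applies (29) to the thermal state itself. It remains to verify (7) for that state.

Let $\beta_*=|\beta(x_1)|$, $\vartheta^2=1/5m$, and $\gamma\le\min(\vartheta,\vartheta^2/32\beta_*)$. Take $|\beta|\le\beta_*$, and let $x_\beta$ be the thermal mean of $h/m$ in one uncoupled cell. Since $\|h/m\|\le2$, Hoeffding's inequality shows that the levels of $H_0$ with $|\lambda_n^0/mV-x_\beta|>\vartheta$ have total Gibbs weight at most $2e^{-\vartheta^2V/8}$.

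By (26) and Weyl's inequality, the ordered eigenvalues obey $|\lambda_n-\lambda_n^0|\le\gamma V$. Each normalized Gibbs weight of $H$ is therefore at most $e^{2\beta_*\gamma V}$ times the corresponding weight of $H_0$. For large $V$, we obtain

$$\big\langle(H/mV-x_\beta)^2\big\rangle_\beta\le4\vartheta^2+Ce^{-\vartheta^2V/16}\le1/m. \tag{D1}$$

Now $x_{\pm\beta_*}$ is within $C/m+2^{-p}$ of $\mp x_1$. For large $m$ and $p$, (D1) thus places the mean of $H/mV$ below $-x_0$ at $\beta=\beta_*$, and above $x_0$ at $\beta=-\beta_*$. The mean is strictly decreasing in $\beta$. For $|x|\le x_0$, the solution of $\langle H\rangle_\beta=mVx$ hence lies in $[-\beta_*,\beta_*]$. The variance of $H/mV$ in this state is bounded by (D1), which is (7). ∎
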